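# Clustering under Average-Distance Separation: Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely, Linial and Saks [8] argued that clustering is easy whenever the data admit a good clustering, and they measured goodness by comparing average distances up to a factor $\gamma$. They showed that partitioning a metric space into $\gamma$-clusters of a given minimum size is polynomial for $\gamma>3$ and NP-hard for $\gamma=2.5$, and asked whether this gap can be closed.

In this paper we close it. For every fixed rational $\gamma>1$, the problem is polynomial if $\gamma>1+\sqrt3$ and NP-complete otherwise. We also classify their second notion, the $\gamma$-clustering, in which every point is $\gamma$ times closer on average to its own cluster than to any other. That problem is polynomial if $\gamma\ge3$ and NP-complete otherwise. Our algorithms extend the closure principle of Balcan and Liang [6] to clusters that have no centers.

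Additionally, when the number of clusters is prescribed and $\gamma>3$, we find a $(\gamma-1)$-clustering whenever a $\gamma$-clustering exists, and we show that exceeding $\gamma-1+\frac1{\gamma+1}$ is NP-hard. This improves the known guarantee for highly stable instances of individual preference stable clustering, and it rules out an approximation scheme for that problem unless P = NP.

## 1. Introduction

Most formulations of clustering are NP-hard, but the hard instances often contain no clusters worth finding. One response is to define what a good clustering is, and to ask for an algorithm only when one exists. The question then becomes how good the clustering must be before it can be found efficiently.

Daniely, Linial and Saks [8] proposed two definitions that involve neither centers nor an objective function. A set $C$ is a *$\gamma$-cluster* if the average distance to $C$ from any outside point is at least $\gamma$ times the average distance to $C$ from any inside point. A partition is a *$\gamma$-clustering* if each point's average distance to any other part is at least $\gamma$ times its average distance to its own part. In both cases the parts must have a given minimum size.

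When that size is a constant fraction of the data, they find all $\gamma$-clusterings in polynomial time for any fixed $\gamma>1$. For arbitrary sizes, they find a partition into $\gamma$-clusters when $\gamma>3$, and they prove that both problems are NP-hard at $\gamma=2.5$.

This leaves two questions. (1) Where between $2.5$ and $3$ does partitioning into $\gamma$-clusters become easy? This is the second open question of [8]. (2) For which $\gamma$ can a $\gamma$-clustering with many clusters be found? Here the condition constrains pairs of clusters, so a candidate cluster cannot even be tested on its own.

In this work we answer both. Our starting point is the closure linkage of Balcan and Liang [6], designed for perturbation resilient center-based objectives. They observe that each optimal cluster is a ball with a margin from the points outside it, that the margin forces such balls to be nested, and that the resulting tree can be searched by dynamic programming.

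Near our thresholds, sets with a margin do cross, and the two problems need different remedies. For $\gamma$-clusterings, we make closure a property of a family of balls: the margin of each ball must be certified by other balls in the family. For $\gamma$-clusters, we show that a cluster can be crossed in only one way, and we build the tree from the two halves into which it is cut.

**Our Results.** In Section 3 we show that a $\gamma$-clustering with a given minimum cluster size can be found in polynomial time for $\gamma\ge3$, and that deciding its existence is NP-complete for $1<\gamma<3$. For $\gamma>3$, all $\gamma$-clusterings of a space lie in one hierarchy, and our algorithm returns the finest one that meets the size bound.

In Section 4 we show that the threshold for partitioning into $\gamma$-clusters is $1+\sqrt3\approx2.732$. This improves both the algorithm and the hardness result of [8].

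In Section 5 we prescribe the number of clusters. For $\gamma>3$, an additive loss of $1$ in $\gamma$ is achievable, while any loss below $1-\frac1{\gamma+1}$ is NP-hard. We then apply both arguments to individual preference stability.

**Related Work.** Perturbation resilience was introduced by Bilu and Linial [7]. For center-based objectives, the factor sufficient for exact clustering was lowered from $3$ [4] to $1+\sqrt2$ [6] and then to $2$ [3]. These bounds assume that centers are data points. The average distance to a cluster behaves like the distance to a center outside the data. For such centers, Awasthi, Blum and Sheffet [4] need the factor $2+\sqrt3$, and their argument places every $\gamma$-clustering in the single-linkage tree when $\gamma>2+\sqrt3$. Their hardness result below $3$ concerns optimizing $k$-median over given candidate centers, which is a different problem from ours.

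Balcan, Blum and Vempala [5] study an additive form of average-distance separation. Ahmadi et al. [2] introduced individual preference (IP) stability, where $k$ is prescribed and a point is left out of its own average. Let $\theta^*$ be the best stability parameter of an instance, with smaller values being better. Aamand et al. [1] showed that $\theta^*=O(1)$, and asked for a constant-factor approximation or even a PTAS. Mosenzon and Vakilian [12] obtained $3\theta^*$ when $\theta^*<0.001$, also by dynamic programming. We obtain $\theta^*/(1-\theta^*)$ when $\theta^*<1/3$, and show that there is no PTAS unless P = NP.

## 2. Notation and Preliminaries

An instance is a set $S$ of $n$ points with a rational metric $d$. Distinct points are at positive distance. For nonempty $A,B\subseteq S$, let
$$\Delta(x,A)=\frac1{|A|}\sum_{u\in A}d(x,u),\qquad r(A)=\max_{x\in A}\Delta(x,A),\qquad d(A,B)=\min_{x\in A,\,y\in B}d(x,y).$$
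Two sets *cross* if they meet and neither contains the other. A family is *laminar* if no two of its members cross. A *pair* is a set of two points, and its *length* is the distance between them.

**Definition 2.1** ([8]). A nonempty set $C\subsetneq S$ is a *$\gamma$-cluster* if $\Delta(y,C)\ge\gamma\,r(C)$ for all $y\notin C$. A partition of $S$ into at least two parts is a *$\gamma$-clustering* if $\Delta(x,B)\ge\gamma\,\Delta(x,A)$ for all distinct parts $A,B$ and all $x\in A$.

We exclude the one-part partition because it meets both conditions vacuously. Throughout, $\gamma>1$ is a fixed rational. Given $(S,d)$ and an integer $m$, the problem $\gamma$-CLUSTERING asks for a $\gamma$-clustering, and $\gamma$-PARTITION asks for a partition of $S$ into $\gamma$-clusters. In both problems every part must have at least $m$ points. These are the problems of [8, Theorem 3.4], with $m=\lceil\alpha n\rceil$ in the notation used there. Both are in NP. For $m=1$, the singletons solve both.

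We use two forms of the triangle inequality, as in [6, 8], together with an equality case.

**Fact 2.2.** *For points $x,y$ and a nonempty set $A$:*

1. *$\Delta(x,A)\le d(x,y)+\Delta(y,A)$.*
2. *$d(x,y)\le\Delta(x,A)+\Delta(y,A)$. In particular, $r(A)$ is at least half the diameter of $A$.*
3. *For given $x$ and $A$, at most one $y\in A$ attains equality in (2).*

*Proof.* Parts (1) and (2) follow by averaging the triangle inequality over $A$. Equality in (2) means that $d(x,y)=d(x,u)+d(u,y)$ for all $u\in A$. If both $y,y'\in A$ attain it, then $d(x,y)=d(x,y')+d(y,y')$ and $d(x,y')=d(x,y)+d(y,y')$. Hence $y=y'$. ∎

Our reductions are simpler with an additive term. For $\kappa>0$, the *$\kappa$-offset version* of either problem adds $\kappa$ to the right-hand side of the inequality in Definition 2.1. It has $m=2$, and all its nonzero distances are at least $1$. Appendix A proves the following.

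**Lemma 2.3.** *For fixed rationals $\gamma>1$ and $\kappa>0$, the $\kappa$-offset version of either problem reduces in polynomial time to that problem.*

## 3. The Threshold for $\gamma$-Clusterings

In this section we prove the following classification.

**Theorem 3.1.** *$\gamma$-CLUSTERING is solvable in polynomial time for $\gamma\ge3$, and is NP-complete for $1<\gamma<3$.*

### 3.1. Structure of Closed Families

We relax a $\gamma$-clustering to a family whose members may overlap.

**Definition 3.2.** Disjoint nonempty sets $A,B$ are *compatible* if $\Delta(x,B)\ge\gamma\Delta(x,A)$ for all $x\in A$, and $\Delta(z,A)\ge\gamma\Delta(z,B)$ for all $z\in B$. A family $\mathcal F$ of nonempty proper subsets of $S$ is *closed* if, for every $A\in\mathcal F$ and $z\notin A$, some member of $\mathcal F$ contains $z$ and is compatible with $A$. We call such a member a *witness* for $(A,z)$.

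Every $\gamma$-clustering is a closed family. The next lemma gives our counterparts of the margin and coverage conditions of [6]. Its first part follows the center proximity calculation of [4, 6], and its second part adapts [8, Lemma 3.1]. Let
$$\mathbb B(c,w)=\{u:d(c,u)\le d(c,w)\},\qquad \mathbb B^\circ(c,w)=\{u:d(c,u)<d(c,w)\}\cup\{w\}.$$

**Lemma 3.3.** *Let $\gamma\ge3$, and let $A$ belong to a closed family. Then:*

1. *(margin) $d(x,z)\ge(\gamma-1)\Delta(x,A)$ for all $x\in A$ and $z\notin A$;*
2. *(coverage) $A=\mathbb B(c,w)$ or $A=\mathbb B^\circ(c,w)$ for some $c,w\in A$.*

*Proof.* (1) Let $B$ be a witness for $(A,z)$, and put $a=\Delta(x,A)$ and $b=\Delta(z,B)$. Compatibility and Fact 2.2(1) give $\gamma a\le d(x,z)+b$ and $\gamma b\le d(x,z)+a$. Hence $(\gamma-1)\max\{a,b\}\le d(x,z)$.

(2) Choose $c\in A$ with $\Delta(c,A)=r(A)$, and let $w$ be a point of $A$ farthest from $c$. By Fact 2.2(2) and part (1), every $z\notin A$ satisfies
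$$d(c,w)\le2r(A)\le d(c,z).$$
If the first inequality is strict, then $A=\mathbb B(c,w)$. Otherwise, Fact 2.2(3) shows that $w$ is the only point of $A$ at distance $2r(A)$ from $c$, so $A=\mathbb B^\circ(c,w)$. ∎

**Note 3.1.** These two properties do not by themselves give a tree. Take $x,x'$ at distance $\varepsilon$, and take $y,z$ at distance $1$ from both of them and at distance $2$ from each other. The balls $\{x,x',y\}$ and $\{x,x',z\}$ cross. Yet for any $\gamma<4$ and small $\varepsilon$, both have the margin in Lemma 3.3(1). We therefore have to use the witnesses again.

**Theorem 3.4.** *Let $\mathcal F$ be a closed family.*

1. *If $\gamma>3$, then $\mathcal F$ is laminar.*
2. *If $\gamma=3$ and $\mathcal F$ contains no singleton, then any two crossing members of $\mathcal F$ are pairs of the same length.*

**Intuition.** If $B$ crosses $A$, then a witness at a point of $B\setminus A$ is close to $A$ on the scale of $B$. Compatibility says that it is far from $A$ on the scale of $A$. For $\gamma>3$, these statements can both hold only if some nearby crossing has a larger scale, so we consider the largest one. We need two measures of scale, since points in an intersection obey a stronger bound than other points.

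*Proof of Theorem 3.4.* The *crossing graph* has vertex set $\mathcal F$ and joins two members if they cross. Let $\gamma\ge3$, and suppose this graph has a connected component $\mathcal K$ with at least two members. Call $(A,B,x)$ a *triple* if $A,B\in\mathcal K$ cross and $x\in A\cap B$. Define
$$\mu=\max_{\text{triples }(A,B,x)}\Delta(x,A),\qquad \nu=\max_{A\in\mathcal K}r(A).$$
A crossed set has at least two points, so $\mu>0$. If $(A,B,x)$ is a triple then so is $(B,A,x)$, and hence $\Delta(x,B)\le\mu$ as well.

Take a triple $(A,B,x)$, a point $z\in B\setminus A$, and a witness $A'$ for $(A,z)$. The set $A'$ contains $z$ and misses $x$, so it either crosses $B$ or lies inside $B$. In the first case $(A',B,z)$ is a triple, and
$$\Delta(x,A')\le d(x,z)+\Delta(z,A')\le\Delta(x,B)+\Delta(z,B)+\Delta(z,A')\le3\mu.\tag{3.1}$$
In the second case,
$$\Delta(x,A')\le\frac1{|A'|}\sum_{u\in A'}\bigl(\Delta(x,B)+\Delta(u,B)\bigr)\le\mu+\nu.\tag{3.2}$$

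**Claim 3.1.** $\nu\le2\mu$.

*Proof.* Suppose $\nu>2\mu$. Choose $A\in\mathcal K$ and $y\in A$ with $\Delta(y,A)=\nu$. Some $B$ crosses $A$, so we can choose $x$ and $A'$ as above. In both cases $\Delta(x,A')\le\mu+\nu$. Therefore
$$\gamma\nu\le\Delta(y,A')\le d(y,x)+\Delta(x,A')\le(\nu+\mu)+(\mu+\nu)<3\nu,$$
a contradiction. ∎

Call a triple $(A,B,x)$ *tight* if $\Delta(x,A)=\mu$. For a tight triple, and any $z$ and $A'$ as above, the claim and (3.1)–(3.2) give
$$\gamma\mu\le\Delta(x,A')\le3\mu.$$
This is impossible for $\gamma>3$, which proves (1).

For (2), all the inequalities in the applicable case must be equalities. In case (3.2), every $u\in A'$ would attain equality in Fact 2.2(2) for $x$ and $B$. This is impossible because $|A'|\ge2$. So case (3.1) applies for every $z\in B\setminus A$, and
$$d(x,z)=\Delta(x,B)+\Delta(z,B),\qquad \Delta(x,B)=\Delta(z,B)=\Delta(z,A')=\mu.$$
By Fact 2.2(3), $|B\setminus A|=1$. This conclusion holds for every tight triple.

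The triple $(A',B,z)$ is also tight, so $|B\setminus A'|=1$. Since $A\cap B\subseteq B\setminus A'$, we get $B=\{x,z\}$, a pair of length $2\mu$. Both points of such a pair have average distance $\mu$ to it. Thus every triple whose first set is such a pair is tight, and its second set is again a pair of length $2\mu$. By connectivity, all members of $\mathcal K$ are pairs of length $2\mu$. ∎

A laminar family may still contain disjoint members that are incompatible. The next lemma shows that this cannot happen among its inclusion-minimal members.

**Lemma 3.5.** *Let $\gamma\ge3$, and let $\mathcal F$ be a nonempty closed family with no singleton. Then its minimal members cover $S$, and any two disjoint minimal members are compatible.*

*Proof.* By closedness, every point $z$ lies in some member. Let $A^*$ be a smallest one, and suppose that $A\subsetneq A^*$ for some $A\in\mathcal F$. Then $z\notin A$. Also $|A^*|\ge3$, so no member crosses $A^*$. A witness for $(A,z)$ meets $A^*$ and misses $A$, so it is a proper subset of $A^*$ containing $z$. This contradicts the choice of $A^*$. Hence $A^*$ is minimal.

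Now let $A,B$ be disjoint minimal members, let $x\in A$, and let $A^*$ be a witness for $(B,x)$. By minimality, $A^*$ either crosses $A$ or contains it. In the first case $\Delta(x,A^*)=\Delta(x,A)$ by Theorem 3.4. In the second case $\Delta(x,A^*)\ge\Delta(x,A)$, since every point outside $A$ is at distance at least $\Delta(x,A)$ from $x$ by Lemma 3.3(1). Thus
$$\Delta(x,B)\ge\gamma\Delta(x,A^*)\ge\gamma\Delta(x,A).$$
The other direction is symmetric. ∎

### 3.2. Finding the Clustering

Algorithm 1 starts with all balls and discards those that lack a witness. This deletion rule is arc consistency [11]. By a *block* we mean a component of the crossing graph with at least two members. When the family is closed, Theorem 3.4 lets us view a block as the edge set of a connected graph on the points it covers.

> **Algorithm 1.** $\gamma$-clustering, $\gamma\ge3$
>
> **Input:** $(S,d)$ and $m\ge2$.
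>
> 1. Let $\mathcal F$ consist of all sets $\mathbb B(c,w)$ and $\mathbb B^\circ(c,w)$ of size between $m$ and $n-1$.
> 2. While some $A\in\mathcal F$ and $z\notin A$ have no witness in $\mathcal F$, delete $A$.
> 3. If some block has no perfect matching, delete all its members and return to Step 2.
> 4. If $\mathcal F$ is empty, report that there is no solution.
>
> **Output:** A perfect matching of each block, together with all uncrossed minimal members of $\mathcal F$.

**Theorem 3.6.** *For $\gamma\ge3$, Algorithm 1 solves $\gamma$-CLUSTERING in polynomial time. For $\gamma>3$, its output refines every solution.*

*Proof.* Let $\mathcal C$ be any solution. We show that $\mathcal C\subseteq\mathcal F$ throughout. This holds after Step 1 by Lemma 3.3(2). Step 2 preserves it because the members of $\mathcal C$ are witnesses for one another.

For Step 3, let $\mathcal K$ be a block covering the point set $V$. If a member of $\mathcal F\setminus\mathcal K$ meets a pair of $\mathcal K$, then it contains that pair, since it does not cross it and is not a singleton. By connectivity it then contains all of $V$. So if $\mathcal C$ uses one member of $\mathcal K$, it must cover $V$ by members of $\mathcal K$, and these form a perfect matching. Thus Step 3 deletes no member of $\mathcal C$.

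It follows that $\mathcal F$ becomes empty only if there is no solution. Otherwise the final family is closed and nonempty. Crossed members are pairs, so they are minimal. Two distinct minimal members that meet must cross, so they lie in the same block. Lemma 3.5 now shows that the output is a partition of $S$ into pairwise compatible sets. These are proper subsets of size at least $m$, so the output is a solution.

For $\gamma>3$ there are no blocks. The output then consists of the minimal members of a laminar family that contains every solution, so it refines each of them.

**Running Time.** There are at most $2n^2$ candidate sets. Compatibility can be tabulated in polynomial time, each round except the last deletes a set, and perfect matchings can be found in polynomial time [9]. ∎

### 3.3. Hardness below 3

At $\gamma=3$, crossing pairs have equal lengths. Below $3$ their lengths can differ, and a point in a longer pair needs more room from the other clusters. We use this to encode clauses.

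**Theorem 3.7.** *$\gamma$-CLUSTERING is NP-hard for $1<\gamma<3$.*

*Proof.* Choose a rational $\kappa$ with $\max\{0,1-\gamma/2\}<\kappa<1-\gamma/3$, and let $h=\gamma/2+\kappa>1$. Choose a rational $\eta>0$ with $\eta<(h-1)/2$ and $\gamma\eta<1-\gamma/3-\kappa$. Put $L=1+\eta$ and $D=\gamma L+2\kappa-1$. Then
$$1<L<h<D<\tfrac23\gamma+\kappa<2.$$
We reduce 3SAT to the $\kappa$-offset version, using the following graph.

- Each variable $v$ has a 4-cycle $p_0p_1p_2p_3$ with edges of length $1$. The matching $\{p_0p_1,p_2p_3\}$ means true, and the other perfect matching means false. Put $e(v)=p_1p_2$ and $e(\bar v)=p_0p_1$. Thus $e(\ell)$ is used exactly when the literal $\ell$ is false.
- Each clause $\ell_1\vee\ell_2\vee\ell_3$ has a copy of $K_{3,3}$ with sides $\{a_1,a_2,a_3\}$ and $\{b_0,b_1,b_2\}$. The edges at $b_0$ have length $L$, and the others have length $1$.

The point $a_j$ is at distance $h$ from both ends of $e(\ell_j)$. We do not count these two pairs as edges. All remaining distances are $D$. Since all nonzero distances lie in $[1,2]$, this is a metric.

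A point in a part of size at least $3$ has average distance at least $2/3$ to that part. It would need average distance at least $\frac23\gamma+\kappa>D$ to the other parts, which is impossible. So every solution consists of pairs. A partition into pairs is a solution exactly when
$$d(x,u)+d(x,u')\ge\gamma\,d(x,x')+2\kappa\tag{3.3}$$
for every point $x$ with partner $x'$ and every other pair $\{u,u'\}$.

If $xx'$ is not an edge, the right side of (3.3) is at least $1+D+\gamma(h-L)>L+D$. Taking $u$ to be a graph neighbor of $x$ then violates (3.3). So every solution is a perfect matching of the graph.

Now consider any perfect matching. The right side of (3.3) is $2h$ if $xx'$ has length $1$, and is $1+D>2h$ if it has length $L$. Hence (3.3) holds whenever one of the two distances on the left equals $D$. This covers all pairs $\{u,u'\}$ in the gadget of $x$, because the gadgets are bipartite. For a pair in another gadget, the only remaining case is that both distances equal $h$. Then (3.3) fails exactly when $xx'$ has length $L$.

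So a perfect matching fails if and only if, in some clause, $b_0$ is matched to a point $a_j$ whose edge $e(\ell_j)$ is used. A solution therefore exists if and only if the formula is satisfiable. Lemma 2.3 completes the proof. ∎

Theorems 3.6 and 3.7 together prove Theorem 3.1.

## 4. The Threshold for Partitions into $\gamma$-Clusters

In this section we answer the question of [8]. Write $\beta=\gamma-1$.

**Theorem 4.1.** *$\gamma$-PARTITION is solvable in polynomial time for $\gamma>1+\sqrt3$, and is NP-complete for $1<\gamma<1+\sqrt3$.*

**Intuition.** When two $\gamma$-clusters cross, the margin of each opens a gap inside the other. Applying this twice shows that a crossed cluster $C$ has an internal gap of at least $\beta^2r(C)/2$. On the other hand, a set with three pieces at mutual distance $s$ has $r(C)\ge2s/3$. So for $\beta^2>3$ there is room for only two pieces, and choosing clusters is a matching problem. For $\beta^2<3$ three pieces fit, and we can encode exact cover.

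### 4.1. Structure of Crossing Clusters

In this subsection and the next, $\gamma>1+\sqrt3$, and "cluster" means a $\gamma$-cluster of any size.

**Lemma 4.2.** *Let $C$ be a cluster.*

1. *$d(C,S\setminus C)\ge\beta\,r(C)$.*
2. *Let $\emptyset\ne H\subsetneq C$ and $s=d(H,C\setminus H)$. Then $r(C)\ge s/2$. Moreover, if $s>\frac32r(C)$, then $|H|>|C|/3$.*

*Proof.* For $x\in C$ and $y\notin C$, we have $d(x,y)\ge\Delta(y,C)-\Delta(x,C)\ge\beta r(C)$, which is (1). The first assertion of (2) follows from Fact 2.2(2). For the second, any $x\in H$ satisfies $r(C)\ge\Delta(x,C)\ge(1-|H|/|C|)\,s$. ∎

**Lemma 4.3.** *There are $O(n^2)$ clusters, and they can be listed in polynomial time.*

*Proof.* Every singleton is a cluster. For a cluster $C$ with $|C|\ge2$, join two points of $S$ if their distance is less than $\beta r(C)$. By Lemma 4.2(1), $C$ is a union of components of this graph. Since $\beta>3/2$, Lemma 4.2(2) shows that each of these components has more than $|C|/3$ points. So there are at most two of them.

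The components over all distance thresholds form a laminar family of at most $2n-1$ sets. It suffices to test these sets and their pairwise unions. ∎

If clusters $C$ and $D$ cross, we call $C\cap D$ and $C\setminus D$ the *halves* of $C$.

**Lemma 4.4.** *Let $C$ and $D$ be crossing clusters.*

1. *The halves of $C$ are at distance greater than $\frac32r(C)$, and each has more than $|C|/3$ points.*
2. *Every cluster that crosses $C$ cuts it into the same two halves.*
3. *No cluster crosses a half of $C$.*

*Proof.* (1) By Lemma 4.2,
$$d(C\cap D,\,C\setminus D)\ge\beta\,r(D)\ge\frac\beta2\,d(C\cap D,\,D\setminus C)\ge\frac{\beta^2}2\,r(C)>\frac32\,r(C).$$
The size bound follows from Lemma 4.2(2).

(2) Two different cuts of $C$ have a common refinement with at least three nonempty pieces. By (1), each piece is at distance greater than $\frac32r(C)$ from the rest of $C$. Each piece would then have more than $|C|/3$ points, which is impossible.

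(3) Suppose a cluster $E$ crosses a half of $C$. Then $E$ meets $C$ and does not contain it. By (2), $E$ does not cross $C$. Hence $E\subsetneq C$, and $E$ meets both halves of $C$. It follows that $E$ crosses $D$.

By (2) applied to $D$, the set $E\cap D$ is a half of $D$. It lies inside $C\cap D$, so it equals $C\cap D$. Applying (1) to $C$ and to $E$ gives
$$\tfrac13|C|<|C\cap D|=|E\cap D|<\tfrac23|E|,$$
so $|E|>|C|/2$. Since $E$ meets both halves of $C$, its diameter exceeds $\frac32r(C)$, and so $r(E)>\frac34r(C)$. For $y\in C\setminus E$ we obtain
$$r(C)\ge\Delta(y,C)\ge\frac{|E|}{|C|}\,\Delta(y,E)>\frac12\cdot\gamma\cdot\frac34\,r(C).$$
This is a contradiction, because $\gamma>1+\sqrt3>8/3$. ∎

Let $\mathcal L$ consist of $S$, all uncrossed clusters, and all halves of crossed clusters. Note that $\mathcal L$ contains every singleton.

**Lemma 4.5.** *No cluster crosses a member of $\mathcal L$, and $\mathcal L$ is laminar.*

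*Proof.* The first assertion follows from Lemma 4.4(3). For the second, it remains to consider two halves $H,H'$. Suppose they cross, where $H$ is a half of $C$ cut by $D$. The cluster $C$ meets $H'$, is not contained in it, and does not cross it. So $H'\subseteq C$, and $H'$ meets both halves of $C$. But then $D$ crosses $H'$, contrary to the first assertion. ∎

### 4.2. Finding the Partition

View $\mathcal L$ as a tree with root $S$. The children of each internal node partition that node. Call a cluster *admissible* if it has at least $m$ points, and call a node *feasible* if it can be partitioned into admissible clusters.

> **Algorithm 2.** Partition into $\gamma$-clusters, $\gamma>1+\sqrt3$
>
> **Input:** $(S,d)$ and $m$.
>
> 1. List all clusters and build the tree $\mathcal L$.
> 2. For each internal node $Y$, form a graph $G_Y$ on its children. Join two children if their union is an admissible cluster.
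> 3. Working from the leaves up, mark $Y$ if it is an admissible cluster, or if it is internal and some matching in $G_Y$ covers all its unmarked children.
>
> **Output:** If $S$ is marked, the partition obtained by tracing back the choices. Otherwise, report that there is no solution.

**Theorem 4.6.** *For $\gamma>1+\sqrt3$, Algorithm 2 solves $\gamma$-PARTITION in polynomial time.*

*Proof.* We show by induction that a node is marked exactly when it is feasible. This is clear for leaves, and every marked node is feasible by construction.

Let $Y$ be internal, and let $C\subsetneq Y$ be a cluster contained in no child of $Y$. Then $C\notin\mathcal L$, so $C$ has two halves. These belong to $\mathcal L$, so they lie in children $Y_i$ and $Y_j$, and necessarily $i\ne j$. By Lemma 4.5, $C$ crosses neither child. Hence $C=Y_i\cup Y_j$.

Now take a partition of $Y$ into at least two admissible clusters. Its parts that lie in no child form a matching in $G_Y$. Every unmatched child is partitioned by the remaining parts, so it is feasible, and hence marked. Thus $Y$ is marked.

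**Running Time.** The tree has $O(n)$ nodes and is built from the list in Lemma 4.3. For Step 3, give each edge of $G_Y$ a weight equal to its number of unmarked ends, and compute a maximum weight matching [9]. ∎

### 4.3. Hardness below $1+\sqrt3$

The case $\gamma=5/2$ of the next theorem is due to [8].

**Theorem 4.7.** *$\gamma$-PARTITION is NP-hard for $1<\gamma<1+\sqrt3$.*

*Proof.* We need rationals $s\ge1$ and $\kappa>0$ such that
$$\text{(a) } s\ge\tfrac23\beta+\kappa,\qquad\text{(b) } 1\ge\tfrac s2\beta+\kappa,\qquad\text{(c) } \tfrac12<\tfrac12\beta+\kappa,\qquad\text{(d) } \tfrac{1+s}2<\tfrac{1+s}2\beta+\kappa.$$
For $\beta<1$, take $s=1$ and $\kappa=1-2\beta/3$. For $1\le\beta<\sqrt3$, take $s=2(1-\kappa)/\beta$ with $\kappa$ sufficiently small. This works because $2/\beta>\max\{1,2\beta/3\}$.

We reduce Exact Cover by 3-Sets [10] to the $\kappa$-offset version. Create a point for each element $u$. For each 3-set $T$, create a triangle $\{T_u:u\in T\}$ with sides of length $1$, and join $T_u$ to $u$ by a *link* of length $s$. All other distances are $1+s$. This is a metric: two nonzero distances sum to at least $1+s$ unless both are triangle sides, and two sides with a common end lie in the same triangle.

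A proper subset $C$ with $|C|\ge2$ is an allowed part exactly when
$$\Delta(y,C)-r(C)\ge\beta\,r(C)+\kappa\quad\text{for all }y\notin C.$$
There are four cases.

- A triangle has $r(C)=2/3$. An outside point is linked to at most one of its corners, so $\Delta(y,C)\ge s+2/3$. The triangle is allowed by (a).
- A link has $r(C)=s/2$. An outside point is adjacent to at most one of its ends, so $\Delta(y,C)\ge1+s/2$. The link is allowed by (b).
- A triangle side has $r(C)=1/2$, and the third corner has $\Delta(y,C)=1$. The side is excluded by (c).
- Any other set contains two points at distance $1+s$. Then $r(C)\ge(1+s)/2$ and $\Delta(y,C)\le1+s$, so the set is excluded by (d).

The solutions are therefore the partitions into triangles and links. In such a partition, each element lies in exactly one link. Each triangle either is a part or has all three corners in links. So the triangles of the second kind form an exact cover. Conversely, every exact cover gives such a partition. Lemma 2.3 completes the proof. ∎

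Theorems 4.6 and 4.7 together prove Theorem 4.1.

## 5. $\gamma$-Clusterings with a Prescribed Number of Clusters

In this section the input also specifies the number $k\ge2$ of parts. We may now need members of the closed family that are not minimal, and these need not be compatible. The margin limits the resulting loss.

Following [2], a partition is *$\theta$-IP stable* if $\Delta^\circ(x,A)\le\theta\,\Delta(x,B)$ for all distinct parts $A,B$ and all $x\in A$. Here $\Delta^\circ(x,A)=\Delta(x,A\setminus\{x\})$, taken to be $0$ if $A=\{x\}$. Since $\Delta^\circ(x,A)\ge\Delta(x,A)$, such a partition is a $(1/\theta)$-clustering. For $2\le k<n$, let $\theta^*>0$ be the least $\theta$ achievable with $k$ parts.

**Theorem 5.1.** *The following can be done in polynomial time.*

1. *If $\gamma>3$ and there is a $\gamma$-clustering with $k$ parts of size at least $m$, find a $(\gamma-1)$-clustering with $k$ parts of size at least $m$.*
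2. *If $\theta^*<1/3$, find a $\frac{\theta^*}{1-\theta^*}$-IP stable partition with $k$ parts.*

*Proof.* (1) Run Steps 1 and 2 of Algorithm 1, now also allowing $m=1$. The resulting family $\mathcal F$ contains the promised clustering, and it is laminar by Theorem 3.4(1).

Add $S$ and the singletons to obtain a tree. For each node, compute the set of numbers $j$ for which it can be partitioned into $j$ members of $\mathcal F$. For an internal node, take the sumset over its children; for a leaf, take the empty set. In both cases add $j=1$ if the node belongs to $\mathcal F$. This finds a partition of $S$ into $k$ members of $\mathcal F$. By Lemma 3.3(1), every such partition is a $(\gamma-1)$-clustering.

(2) Put $\gamma=1/\theta^*>3$. Take points $x\in A$ and $z\in B$ in distinct parts of an optimal partition. Then $\gamma\Delta^\circ(x,A)\le d(x,z)+\Delta^\circ(z,B)$, and the same holds with the roles exchanged. As in Lemma 3.3, it follows that
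$$d(x,z)\ge(\gamma-1)\Delta^\circ(x,A)\quad\text{for all }x\in A,\ z\notin A.$$
Run the procedure in (1) with $m=1$, using as parts only those members of $\mathcal F$ that have this stronger margin. It finds a partition into $k$ parts that is $\frac1{\gamma-1}$-IP stable, as required.

We do not know $\gamma$, but it equals $\Delta(x,B)/\Delta^\circ(x,A)$ for some point $x$ and some sets $A,B$ from Step 1. So we try all of the polynomially many such values above $3$ and keep the best result. ∎

**Theorem 5.2.** *The following problems are NP-hard.*

1. *For fixed $\gamma>3$, distinguishing instances that have a $\gamma$-clustering with $k$ parts from those that have no $\gamma'$-clustering with $k$ parts for any $\gamma'>\gamma-1+\frac1{\gamma+1}$.*
2. *Distinguishing $\theta^*\le5/12$ from $\theta^*\ge1/2$. In particular, approximating $\theta^*$ within any factor below $6/5$ is NP-hard.*

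*Proof.* We reduce from deciding whether a graph $(V,E)$ has a clique of size $q\ge2$, where we may assume that $\binom q2\le|E|$. Let $W=|E|+1$, and let $\rho,\delta,t$ be positive parameters with $\rho,\delta\le t$.

Each vertex $v$ has a gadget $P_v$ of $W+1$ points at mutual distance $\rho$. Each edge $e$ has a gadget $\{p_e,p'_e\}$ of length $\delta$. If $v$ is an end of $e$, then $p_e$ is at distance $t$ from all of $P_v$. All other distances between gadgets are $t+\delta$.

This is a metric. Distances between gadgets lie in $[t,2t]$, and distances within gadgets are at most $t$. Moreover, the distances from an outside point to two points of one gadget differ by at most the distance between those two points. Set
$$k=|V|+|E|+Wq+\tbinom q2.$$

**Claim 5.1.** *In a $\gamma'$-clustering with $\gamma'>2$, every gadget either is a part or is split into singletons.*

*Proof.* No part contains two points at the maximum distance $t+\delta$, since one of them would have average distance at least $(t+\delta)/2$ to its own part. So a part meeting two gadgets has the form $\{p_e\}\cup U$ with $\emptyset\ne U\subseteq P_v$. In that case $\{p'_e\}$ is also a part. The point $p_e$ then has average distance at least $t/2$ to its own part and distance $\delta\le t$ to $\{p'_e\}$, a contradiction.

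Hence every part lies within a gadget. If $P_v$ is divided and one of its parts has at least two points, such a point has average distance at least $\rho/2$ to its own part and $\rho$ to another. This is again a contradiction. ∎

Suppose there is no $q$-clique, and consider a $\gamma'$-clustering with $k$ parts and $\gamma'>2$. Since $W>|E|$, the claim forces exactly $q$ vertex gadgets and $\binom q2$ edge gadgets to be split. So some split edge $e$ has an end $v$ whose gadget is whole. The points of $P_v$ then have average distance $t$ to the part $\{p_e\}$.

Suppose instead that there is a $q$-clique, and split exactly the gadgets of its vertices and edges. This gives $k$ parts. Points of a whole vertex gadget have average distance at least $t+\delta/2$ to every other part, because the gadgets of all incident edges are whole. Points of a whole edge gadget have average distance at least $t$ to every other part. Points in singleton parts satisfy their conditions trivially.

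For (1), take $\rho=\frac{W+1}W$, $\delta=\frac{2\gamma}{\gamma+1}$ and $t=\frac{\gamma^2}{\gamma+1}>2$. A point has average distance $1$ to its own vertex gadget, or $\delta/2$ to its own edge gadget. Since $t+\delta/2=\gamma$ and $t=\gamma\delta/2$, a clique gives a $\gamma$-clustering. Without a clique, $\gamma'\le t=\gamma-1+\frac1{\gamma+1}$.

For (2), take $\rho=5$, $\delta=4$ and $t=10$. A clique gives $\theta^*\le\max\{5/12,\,4/10\}=5/12$. Without a clique, a $\theta$-IP stable partition with $k$ parts and $\theta<1/2$ would be a $\gamma'$-clustering with $\gamma'>2$. It would therefore satisfy $5\le10\,\theta$, a contradiction. ∎

## 6. Discussion and Open Questions

We have classified both problems of Daniely, Linial and Saks for every rational $\gamma>1$. Although the two definitions look alike, their thresholds differ. For $\gamma$-clusterings, tractability ends at $3$, which is also where clusters begin to cross. For partitions into $\gamma$-clusters it extends down to $1+\sqrt3$, because each cluster can be crossed in only one way.

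With a prescribed number of clusters, Theorems 5.1 and 5.2 leave a gap of $1/(\gamma+1)$, and we do not know which bound is closer to the truth. Our reductions also use general metrics, so the thresholds may be lower for Euclidean inputs. Finally, it would be useful to know whether closed families keep their structure when a small fraction of the points may violate compatibility, in the spirit of the $(\alpha,\epsilon)$-perturbation resilience of [6].

## Appendix A. Removing the Offset

*Proof of Lemma 2.3.* Let $(Y,d_Y)$ be an offset instance, and write $\Delta_Y$ for its average distances. Put $K=\kappa/(\gamma-1)$. Choose an integer $N\ge K+1$ with $N/(N-1)<\gamma$, and let $K'=KN/(N-1)$. Then $K'\le K+1$.

Replace each $y\in Y$ by a group of $N$ points at mutual distance $K'$. Place the groups of distinct points $y,y'$ at distance $d_Y(y,y')+K$. The result is a metric whose smallest nonzero distance is $K'$. Set $m=2N$.

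We first show that no solution separates a group. Suppose $x$ and $x'$ belong to one group, and that a part $C$ contains $x$ but not $x'$. We have $\Delta(x',C)=\Delta(x,C)+K'/|C|$ and $\Delta(x,C)\ge K'(|C|-1)/|C|$. Therefore
$$\Delta(x',C)\le\frac{|C|}{|C|-1}\,\Delta(x,C)<\gamma\,\Delta(x,C).$$
So $C$ is not a $\gamma$-cluster. In the case of a $\gamma$-clustering, let $C'$ be the part containing $x'$, and name the two points so that $\Delta(x,C)\le\Delta(x',C')$. Then $\Delta(x',C)<\gamma\Delta(x',C')$, again a contradiction.

Every part is thus the union $\hat A$ of the groups of a set $A\subseteq Y$ with $|A|\ge2$. The distances from a point to its own group sum to $(N-1)K'=NK$. Hence, for $x$ in the group of $y$,
$$\Delta(x,\hat A)=\Delta_Y(y,A)+K,$$
whether or not $y\in A$. Finally, $b+K\ge\gamma(a+K)$ is equivalent to $b\ge\gamma a+\kappa$. So the solutions of the new instance correspond exactly to those of the offset instance. ∎
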